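# Sparsest Feedback Models of Low Rank Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process with $p$ components and a rational spectral density of rank $m<p$ splits into a full-rank part $u$ and a remainder $y=F(z)u$. Cao, Lindquist and Picci showed that $F$ may be unstable for every such partition, so that an internally stable model needs feedback $u=H(z)y+r$. We determine how many nonzero entries $H$ must have when its gain and degree are unrestricted. If $F$ has McMillan degree at most $n$ and any full-rank partition may be used, the worst case is
$$\min\{n,\ p\ln(2+n/p),\ m(p-m)\}$$
up to absolute constant factors. When $m/p\to0$ and $n/p\to\infty$, it is asymptotic to $m(p-m)(1-(p/n)^{1/m})$. It equals $m(p-m)$ exactly when $n\ge m\binom{p-1}{m}$. For a prescribed partition, the worst case has order $\min\{n,m(p-m)\}$ instead. We allow $F$ to be improper, but the results are the same for the class of processes whose full-rank partitions all give a proper $F$.

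**Index Terms:** rank-deficient processes, feedback models, dynamic networks, fixed modes, matroids.

## I. Introduction

This paper concerns the feedback hidden in a stationary vector process whose spectral density is singular. Such processes occur as latent components of dynamic factor models and as node signals of networks with fewer noise sources than nodes [1]–[4].

Let $\zeta$ be a $p$-dimensional stationary process with a real rational spectral density $\Phi$ of rank $m$, where $0<m<p$. If $m$ of its components form a full-rank process $u$, then $u$ and the vector $y$ of the other $q=p-m$ components admit a representation
$$y=F(z)u,\qquad u=H(z)y+r. \tag{1}$$
Cao, Lindquist and Picci [1] showed that the spectrum determines $F$, whereas $H$ can be any compensator that makes the loop internally stable. Answering a question of Deistler, they found a bivariate process for which neither choice of $u$ gives a stable $F$. They also read (1) as a bipartite network and proposed it as a way to reduce the number of edges in a network model.

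We ask how far this reduction can go. Once $u$ is chosen, the edges of $F$ are fixed. The nonzero entries of $H$, which we call *links*, are at the modeler's disposal. Let $\kappa(\zeta)$ be the least number of links over all choices of $u$ and $H$. Deistler's question is whether $\kappa(\zeta)$ always vanishes, and the counterexample in [1] has $\kappa(\zeta)=1$.

We prove that the largest value of $\kappa(\zeta)$, over processes for which $F$ has degree at most $n$, is of order
$$\min\{n,\ p\ln(2+n/p),\ mq\}.$$
We find its exact asymptotics when $m/p\to0$ and $n/p\to\infty$. We also find the exact degree at which all $mq$ links can become necessary for every partition. As in [1, Theorem 2], all full-rank partitions are admitted. Remark 1 describes what happens if $F$ must be proper.

The logarithm comes from the freedom to choose $u$. For example, let $m=p/2$ and $n=p^2$. A prescribed partition can need all $p^2/4$ links, but some partition always needs only $O(p\ln p)$.

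For a plant with given inputs and outputs, the patterns that permit stabilization are described by the fixed modes of Wang and Davison [5]. See [6] for a characterization by minors and [7] for arbitrary patterns. Lemma 1 below is a version of this known criterion. Minimal patterns for a given system are studied in [8]–[10]. In [9] the actuators and sensors of a structured system are selected as well, but inputs are not exchanged with outputs. We know of no earlier extremal bound for the problem in which such exchanges are allowed.

Section II formulates the problem and states the main theorem. Section III constructs sparse models, and Section IV constructs processes that have none. Section V treats perturbations and more general networks. Examples and conclusions follow in Sections VI and VII.

## II. Feedback representations and their links

Put $\lambda=z^{-1}$ and $\mathbb D=\{|\lambda|\le1\}$. A rational matrix is *stable* if, as a function of $\lambda$, it has no pole in $\mathbb D$. We call the indices $1,\dots,p$ nodes.

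The range of $\Phi$ over $\mathbb R(\lambda)$ has a $p\times m$ polynomial basis $V(\lambda)$ of rank $m$ at every complex $\lambda$. This basis has a polynomial left inverse $V^+$ [11]. For an $m$-set $T$ of nodes, let $V_T$ consist of the rows in $T$, and set $v_T=\det V_T$. The polynomials $v_T$ have no common zero.

The components in an $m$-set $S$ form a full-rank process exactly when $v_S\not\equiv0$. We then call $S$ a *base*. These sets are the bases of the matroid of rows of $V$. The corresponding forward transfer function is
$$F_S=V_{S^c}V_S^{-1}.$$
Its minors are the ratios $\pm v_T/v_S$. Hence its finite poles in $\lambda$ are the zeros of $v_S$, and its McMillan degree is
$$\deg\zeta:=\max_T\deg v_T .$$
This number does not depend on $S$ and is at most the McMillan degree of any spectral factor.

A *feedback model on $S$* is a proper real rational $m\times q$ matrix $H$, without poles on the unit circle, such that
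$$G=R^{-1},\qquad R=\begin{bmatrix}I&-H\\-F_S&I\end{bmatrix}, \tag{2}$$
exists and is stable. Then $r=u-Hy$ is stationary and (1) is internally stable. A pair $(i,j)\in S\times S^c$ is a link if $H_{ij}\not\equiv0$.

Let $\kappa_S(\zeta)$ be the least number of links of a feedback model on $S$, and define
$$\kappa(\zeta)=\min_S\kappa_S(\zeta),\qquad \kappa(m,q,n)=\max_{\deg\zeta\le n}\kappa(\zeta).$$
The maximum is over processes of rank $m$ and dimension $p=m+q$.

We say that $E\subset S\times S^c$ *reaches* an $m$-set $T$ if it contains a perfect matching between $S\setminus T$ and $T\setminus S$. Every $E$ reaches $S$.

**Lemma 1.** *A base $S$ has a feedback model with all links in $E$ if and only if, for each $\lambda\in\mathbb D$, some set $T$ reached by $E$ satisfies $v_T(\lambda)\ne0$.*

*Proof.* Sufficiency is proved in Appendix A. For necessity, put $L=[I,\,-H]$. The second block row of $RV$ vanishes, so $LV$ is invertible and the first block column of $G$ is $V(LV)^{-1}$. Therefore
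$$\Pi:=V(LV)^{-1}L=G\begin{bmatrix}I&0\\0&-I\end{bmatrix}+\begin{bmatrix}0&0\\0&I\end{bmatrix} \tag{3}$$
is stable, and so is $X=V^+\Pi=(LV)^{-1}L$.

Write $X_{[T]}$ for the columns of $X$ in $T$. Since $XV=I$, the Cauchy–Binet formula gives
$$1=\sum_T v_T\det X_{[T]},\qquad \det X_{[T]}=\frac{\det L_{[T]}}{\det(LV)}. \tag{4}$$
At each $\lambda\in\mathbb D$ some term of the sum is nonzero. For this term, $v_T(\lambda)\neq0$ and $\det L_{[T]}\not\equiv0$. Up to sign, the latter is the minor of $H$ with rows $S\setminus T$ and columns $T\setminus S$. Hence $E$ reaches $T$. ∎

**Lemma 2.** *Let $S_0$ be a base and let $\deg\zeta\le n$. There are bases $T_1,\dots,T_K$ with*
$$\sum_k|T_k\setminus S_0|\le n \tag{5}$$
*and the following property. For any base $S$, every $E\subset S\times S^c$ that reaches $S_0,T_1,\dots,T_K$ supports a feedback model on $S$.*

*Proof.* Let $\lambda_1,\dots,\lambda_K$ be the distinct zeros of $v_{S_0}$ in $\mathbb D$. Extend a maximal independent set of rows of $V_{S_0}(\lambda_k)$ to a set $T_k$ of $m$ independent rows of $V(\lambda_k)$. Then $|T_k\setminus S_0|$ is the corank of $V_{S_0}(\lambda_k)$. This is at most the multiplicity of the zero $\lambda_k$, which gives (5). In Lemma 1, use $T_k$ at $\lambda_k$ and $S_0$ at all other points. ∎

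**Theorem 1.** *Let $m,q,n\ge1$ and $p=m+q$.*

*(i) There are absolute constants $c_1,c_2>0$ such that*
$$c_1\le\frac{\kappa(m,q,n)}{\min\{n,\ p\ln(2+n/p),\ mq\}}\le c_2 .$$

*(ii) If $m/p\to0$ and $n/p\to\infty$, then*
$$\kappa(m,q,n)=(1+o(1))\,mq\left(1-(p/n)^{1/m}\right).$$
*If also $\ln(n/p)=o(m)$, this is $(1+o(1))\,p\ln(n/p)$.*

*(iii) $\kappa(m,q,n)=mq$ if and only if $n\ge m\binom{p-1}{m}$.*

*Proof.* See Appendix C, where the results of Sections III and IV are combined. ∎

**Remark 1.** The function $F_S$ is proper exactly when $v_S(0)\ne0$. This holds for every base if, for instance, some spectral factor has a feedthrough matrix with no vanishing $m\times m$ minor. It also holds for every base in all examples used for Theorem 1. The theorem is therefore unchanged on the class of processes with this property.

Outside that class, requiring a proper $F$ can leave only one admissible partition. The worst case is then that of a prescribed partition, treated in Section IV-A.

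## III. How to determine a sparse $H(z)$

By Lemma 2, we need a base $S$ and a sparse graph that reaches a given list of bases. We choose both at random and then add the links that are still missing. Sampling followed by repair is a standard method for covering problems [12].

Two difficulties are particular to this problem. The sets $S\setminus T$ must be large, in a suitable sense, whatever the matroid is. Moreover, the cost of repairing $T$ must be proportional to $|T\setminus S_0|$, so that (5) can be used. The next two lemmas address these points.

We use a theorem of Chekuri, Vondrák and Zenklusen [13, Theorem 1.1]. If $x$ lies in the convex hull of the indicator vectors of the bases of a matroid, there is a random base $S$ with $\mathbb P(e\in S)=x_e$ such that, for every set $Z$,
$$\mathbb P(Z\subset S)\le\prod_{e\in Z}x_e,\qquad \mathbb P(Z\cap S=\emptyset)\le\prod_{e\in Z}(1-x_e). \tag{6}$$
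We apply it to the point of least norm, whose level sets were studied by Fujishige [14].

**Lemma 3.** *Let $0<\theta<1$. There are a partition $A\cup B$ of the nodes, integers $a\le m$ and $b\le q$, and a random base $S$ with the following properties.*

1. *Every base $T$ satisfies $|T\cap A|\le a$ and $|B\setminus T|\le b$. For $T=S$, both are equalities almost surely.*
2. *If $Z\subset A$, then $\mathbb P(Z\subset S)\le\theta^{|Z|}$.*
3. *If $Z\subset B$, then $\mathbb P(Z\cap S=\emptyset)\le(1-\theta)^{|Z|}$.*

*Proof.* Let $x$ be the point of least Euclidean norm in the convex hull, and take $S$ as in (6). Put $A=\{e:x_e\le\theta\}$ and $B=A^c$. Properties 2 and 3 follow at once.

Minimality gives $\langle x,1_T\rangle\ge\langle x,x\rangle$ for all bases $T$. Since $\mathbb E\langle x,1_S\rangle=\langle x,x\rangle$, the base $S$ almost surely has minimum weight for the weights $x_e$.

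It follows that $S\cap A$ is a maximal independent subset of $A$. Otherwise a node of $A\setminus S$ could replace a node of $S\cap B$ and lower the weight. Property 1 now holds with $a=\operatorname{rank}A$ and $b=|B|-(m-a)$. ∎

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Let $I$ and $J$ be disjoint sets with $|I|\le|J|=s$. Suppose that a given matching between them misses at most $\delta$ nodes of $I$. Add each pair in $I\times J$ independently with probability $\pi$. Then a maximum matching in the resulting graph misses, in expectation, at most $c_0\delta(1-\pi)^s$ nodes of $I$.*

*Proof.* See Appendix B. ∎

For $d,t>0$, define
$$\varphi_d(t)=t\left(1-e^{-d/t}\right).$$
This function increases in $t$ and is concave in $d$. It satisfies
$$(1-e^{-1})\min\{t,d\}\le\varphi_d(t)\le\min\{t,d\},\qquad \varphi_d(t)\ge d-\frac{d^2}{2t}. \tag{7}$$

**Theorem 2.** *Suppose that $\deg\zeta\le n$ and $d=\ln(n/p)>0$. Then*
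$$\kappa(\zeta)\le\left(\sqrt{q\varphi_d(m)}+\sqrt{m\varphi_d(q)}\right)^2+(2c_0+1)p. \tag{8}$$
*In particular, $\kappa(\zeta)\le2p\ln(n/p)+(2c_0+1)p$.*

*Proof.* Fix $S_0,T_1,\dots,T_K$ as in Lemma 2. Then draw $S$ as in Lemma 3, with $\theta$ to be chosen later. By property 1, every base $T$ satisfies
$$|(S\setminus T)\cap B|\le|(T\setminus S)\cap B|. \tag{9}$$
Hence there is a perfect matching $\mu$ from $S\setminus S_0$ to $S_0\setminus S$ that sends nodes of $B$ to nodes of $B$.

Given $S$, form two independent random graphs. The graph $E_A$ contains each pair in $(S\cap A)\times S^c$ independently with probability $\pi_A$. The graph $E_B$ contains each pair in $(S\cap B)\times(B\setminus S)$ independently with probability $\pi_B$. Here
$$\pi_A=\min\left\{1,\frac{1-e^{-d/a}}{1-\theta}\right\},\qquad \pi_B=\min\left\{1,\frac{1-e^{-d/b}}{\theta}\right\}. \tag{10}$$
If $a=0$ or $b=0$, the corresponding graph and matching step below are void. We have
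$$\mathbb E|E_A|\le\frac{q\varphi_d(m)}{1-\theta},\qquad \mathbb E|E_B|\le\frac{m\varphi_d(q)}{\theta}. \tag{11}$$

Fix $T=T_k$ and put $\delta=|T\setminus S_0|=|S_0\setminus T|$. We estimate how many further links are needed to reach $T$. Write $I=S\setminus T$ and $J=T\setminus S$, and let the subscripts $A,B$ on these sets denote intersections.

Let $\mu_T=\mu\cap(I\times J)$. A node of $I$ missed by $\mu_T$ either lies in $S_0\setminus T$ or has its $\mu$-partner there. This assignment is injective. Thus, if $\mu_T$ misses $\delta_A$ nodes of $I_A$ and $\delta_B$ nodes of $I_B$, then $\delta_A+\delta_B\le\delta$.

*First we match $I_B$ into $J_B$.* Using augmenting paths, enlarge $\mu_T\cap(I_B\times J_B)$ to a maximum matching of $\mu\cup E_B$ between these sets. Covered nodes remain covered. Suppose that $g_B$ nodes of $I_B$ are still missed. By (9), we can match them into $J_B$ by $g_B$ new links. Lemma 4 gives
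$$\mathbb E[g_B\mid S]\le c_0\delta(1-\pi_B)^{|J_B|}. \tag{12}$$
The set $J'$ now matched to $I_B$ consists of the $\mu_T$-partners of $I_B$ and $\delta_B$ other nodes.

*Next we match $I_A$ to $J\setminus J'$.* These sets have equal size. The part of $\mu_T$ between them misses at most $\delta_A+\delta_B\le\delta$ nodes of $I_A$. Let $g_A$ be the number of nodes of $I_A$ missed by a maximum matching of $\mu\cup E_A$ between them. Given $S$, the graph $E_A$ is independent of $J'$. Lemma 4 therefore gives
$$\mathbb E[g_A\mid S]\le c_0\delta(1-\pi_A)^{|I_A|}. \tag{13}$$
After $g_A$ more links are added, $T$ is reached.

It remains to average over $S$. We have $|I_A|=a-|S\cap T\cap A|$. For $\pi<1$, put $\sigma=\pi/(1-\pi)$. Lemma 3 yields
$$\mathbb E(1-\pi)^{|I_A|}=(1-\pi)^a\sum_{Z\subset T\cap A}\sigma^{|Z|}\,\mathbb P(Z\subset S)\le(1-\pi)^a(1+\sigma\theta)^a=(1-(1-\theta)\pi)^a .$$
Similarly, $|J_B|=b-|(B\setminus T)\setminus S|$ gives
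$$\mathbb E(1-\pi)^{|J_B|}\le(1-\theta\pi)^b.$$
By (10), (12) and (13), both $\mathbb Eg_A$ and $\mathbb Eg_B$ are at most $c_0\delta e^{-d}$. This also holds if a probability in (10) equals one, since the corresponding step then needs no repair.

Let $E$ consist of $\mu$, $E_A$, $E_B$ and the repairs for all $k$. It reaches $S_0$ and every $T_k$. By (5) and (11),
$$\mathbb E|E|\le p+\frac{q\varphi_d(m)}{1-\theta}+\frac{m\varphi_d(q)}{\theta}+2c_0ne^{-d}.$$
Since $ne^{-d}=p$, minimizing over $\theta$ and applying Lemma 2 gives (8). The last assertion follows from (7). ∎

The proof yields the following procedure, whose expected number of links is at most the right side of (8).

**Procedure 1.**

1. Choose any base $S_0$ and compute the bases $T_k$ of Lemma 2.
2. Draw a new base $S$ by Lemma 3, using the minimizing $\theta$.
3. Form $\mu$, $E_A$ and $E_B$, and add the repairs for each $T_k$.
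4. Compute the entries of $H$ one at a time as in Appendix A.

## IV. Processes that need many links

All our examples come from one construction, which is a converse to Lemma 2. A related encoding of hitting sets in the modes of a system was used by Olshevsky [15] for actuator placement.

Let $C$ be a real $p\times m$ matrix of rank $m$. Choose $m$-sets $T_1,\dots,T_K$ with $\det C_{T_k}\ne0$, and distinct points $\lambda_1,\dots,\lambda_K\in(0,1)$. With $w$ an $m$-dimensional normalized white noise, define
$$V=\operatorname{diag}(f_1,\dots,f_p)\,C,\qquad f_e(\lambda)=\prod_{k:\,e\notin T_k}(\lambda-\lambda_k),\qquad \zeta=V(z^{-1})w. \tag{14}$$

**Lemma 5.** *The bases of (14) are the sets $T$ with $\det C_T\ne0$. Each gives a proper $F_T$, and*
$$\deg\zeta=\max_{T\text{ a base}}\ \sum_k|T\setminus T_k|. \tag{15}$$
*For a base $S$, a set $E\subset S\times S^c$ supports a feedback model if and only if it reaches every $T_k$.*

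*Proof.* We have
$$v_T=\det C_T\prod_k(\lambda-\lambda_k)^{|T\setminus T_k|}.$$
At $\lambda_k$, only $v_{T_k}$ is nonzero. At every other point, including $0$, we have $v_T\ne0$ whenever $\det C_T\neq0$. Thus $V$ has rank $m$ everywhere, and the assertions follow from this formula and Lemma 1. ∎

The McMillan degree of the spectral factor $V$ is the highest degree among its minors of all orders. Independent rows of $C$ extend to a base, so this degree also equals (15). Consequently, Theorem 1 is equally valid when $n$ bounds the state dimension of a spectral factor, as it does in [1].

The construction has a duality. Replace $C$ by a basis of the orthogonal complement of its range, and each $T_k$ by $T_k^c$. Then bases are complemented, links are reversed, and (15) is unchanged. An example for $(m,q)$ thus gives one for $(q,m)$ with the same degree and the same $\kappa$.

We say that (14) is in *general position* if every $m$-set is a base. This holds, for example, when $C_{ej}=e^{\,j-1}$ for the nodes $e=1,\dots,p$.

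### A. A prescribed partition

**Proposition 1.** *If $\deg\zeta\le n$, then $\kappa_S(\zeta)\le\min\{n,mq\}$ for every base $S$. Conversely, some process of degree at most $n$ has a base $S$ with $\kappa_S(\zeta)=\min\{\lfloor n/2\rfloor,mq\}$.*

*Proof.* For the upper bound, take $S_0=S$ in Lemma 2 and use one matching for each $T_k$.

For the converse, let $C_S=I$ and let all other entries of $C$ be one. The bases are $S$ and the sets $S-i+j$ with $(i,j)\in S\times S^c$. Take $K=\min\{\lfloor n/2\rfloor,mq\}$ distinct sets of the latter kind as the $T_k$. By (15), the degree is at most $2K$. Reaching $S-i+j$ is equivalent to containing the link $(i,j)$, so $\kappa_S(\zeta)=K$. ∎

We may also adjoin $T_0=S$ at the point $\lambda_0=0$. This raises the degree by at most one and leaves $S$ as the only base with a proper $F_S$. Hence, if a proper $F$ is demanded of arbitrary processes, the worst case lies between $\min\{\lfloor(n-1)/2\rfloor,mq\}$ and $\min\{n,mq\}$.

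### B. Lower bounds for every partition

**Theorem 3.** *(a) For all $m,q,n\ge1$, we have $\kappa(m,q,n)\ge\min\{n,q\}$.*

*(b) Suppose that $m\le q$ and $d=\ln(n/p)\ge10$. Then some process (14) in general position has degree at most $n$ and satisfies*
$$\kappa(\zeta)\ge\left(1-\frac{4\ln d}{d}\right)q\varphi_d(m)-m. \tag{16}$$

*Proof.* (a) Put $k=\min\{n,q\}$. Let the first column of $C$ be the indicator of $k+1$ nodes. Let the other columns be unit vectors at $m-1$ further nodes. There are $k+1$ bases, and any two differ by one exchange. Use all of them in (14). The degree is $k$, and each base needs $k$ distinct links to reach the others.

(b) We construct $m$-sets that no small set of nodes can meet simultaneously. As in [12], they are chosen at random. Put
$$t=\lceil m/d^2\rceil,\qquad a=\lceil m/t\rceil,\qquad g=\lfloor p/t\rfloor,\qquad d'=d-\ln(2a).$$
Since $a\le d^2+1$, we have $d'\ge d-3\ln d>0$. If $t=1$, then $a=m$ and $g-a=q$. If $t\ge2$, then $t<2m/d^2$, and so
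$$a>\frac{d^2}2,\qquad \frac ma\ge t\left(1-\frac2{d^2}\right),\qquad g-a\ge\frac qt-2\ge\frac qt\left(1-\frac4{d^2}\right). \tag{17}$$
In both cases $g>a$. Define
$$h=\left\lfloor(g-a)\left(1-e^{-d'/a}\right)\right\rfloor,\qquad K=\lfloor n/m\rfloor .$$

Form $g$ disjoint groups of $t$ nodes. Independently for each $k\le K$, choose $a$ distinct groups uniformly at random, and let $T_k$ be any $m$-subset of their union. One such choice avoids $h$ specified groups with probability
$$\prod_{i=0}^{a-1}\left(1-\frac h{g-i}\right)\ge\left(1-\frac h{g-a}\right)^a\ge e^{-d'}.$$
Moreover,
$$Ke^{-d'}\ge\frac n{2m}\cdot\frac{2ap}n\ge g.$$
The probability that some $h$ groups are avoided by none of the $K$ choices is therefore at most $2^ge^{-g}<1$. Fix an outcome for which this does not occur. Then every set of at most $h$ nodes is disjoint from some $T_k$.

Use these sets in (14), in general position. The degree is at most $mK\le n$.

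Consider a feedback model on any base $S$, and a node $i\in S$. The set consisting of $i$ and the nodes linked to it meets every set that the links reach. By Lemma 5 it meets every $T_k$, so it has more than $h$ elements. Each of the $m$ nodes of $S$ thus has at least $h$ links, and
$$\kappa(\zeta)\ge mh\ge\frac ma(g-a)\varphi_{d'}(a)-m. \tag{18}$$

If $t=1$, concavity gives $\varphi_{d'}(m)\ge(d'/d)\varphi_d(m)$, and (16) follows. If $t\ge2$, then (7) and (17) bound the first term on the right of (18) from below by
$$q(1-6/d^2)(d-3\ln d-1)\ge q(d-4\ln d).$$
Since $d\ge\varphi_d(m)$, we again obtain (16). ∎

### C. When all links are needed

**Theorem 4.** *The least degree of a process with $\kappa(\zeta)=mq$ is $m\binom{p-1}m$. It is attained by (14) in general position, with each $m$-set occurring once among the $T_k$.*

*Proof.* For this choice, every $f_e$ has degree $\binom{p-1}m$, so the process has the stated degree. A model on any base $S$ must reach all sets $S-i+j$. It therefore contains all $mq$ links.

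Conversely, suppose that $\kappa(\zeta)=mq$. Take a base $S$, and let $E$ be $S\times S^c$ with one pair $(i,j)$ removed. Then $E$ reaches every $m$-set except $S-i+j$, and it supports no model. By Lemma 1, there is a point at which $v_{S-i+j}$ is the only nonzero maximal minor of $V$. In particular, $S-i+j$ is a base.

By repeated exchanges, every $m$-set $T$ is a base and has such a point $\lambda_T$. These points are distinct. Cramer's rule shows that every row of $V$ outside $T$ vanishes at $\lambda_T$. Each row of $V$ is thus divisible by a polynomial of degree $\binom{p-1}m$. Hence $\deg v_S\ge m\binom{p-1}m$. ∎

## V. Robustness and general network models

The examples above are not generic. By Lemma 1, a single link suffices whenever some $v_S$ and $v_{S-i+j}$ have no common zero in $\mathbb D$. However, the lower bounds for examples in general position survive small perturbations once the closed-loop norm is bounded, as is customary in robust control.

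**Proposition 2.** *Let $\zeta$ be a process (14) in general position, so that $F_{T_k}(\lambda_k)=0$ for all $k$. Let $\tilde\zeta$ have the same rank and dimension, and suppose that $\|\tilde F_{T_k}(\lambda_k)\|\le\varepsilon$ for all $k$. Then every feedback model of $\tilde\zeta$ with fewer than $\kappa(\zeta)$ links satisfies*
$$\|G\|_\infty\ge\varepsilon^{-1}-1.$$

*Proof.* By Lemma 5, the links fail to reach some $T=T_k$. Thus $L_{[T]}$ is singular, and so is the block $\Pi_{TT}$ of the matrix (3) for $\tilde\zeta$. From $\Pi\tilde V=\tilde V$ we obtain
$$\Pi_{TT}=I-\Pi_{TT^c}\tilde F_T .$$
Singularity at $\lambda_k$ forces $\|\Pi(\lambda_k)\|\ge1/\varepsilon$. The maximum principle and (3) complete the proof. ∎

One might also try to save edges by giving up the bipartite structure. Consider a network $\zeta=M(z)\zeta+\rho$, where $M$ is rational with zero diagonal and $\rho$ vanishes outside an $m$-set $S$. Let $P_S$ be the coordinate projection onto $S$.

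We call the network internally stable if $(I-M)^{-1}$ and $(I-M)^{-1}P_SM$ are stable. The second matrix describes the effect of disturbances on the signals read by the nodes in $S$. By (3), every feedback model satisfies this condition.

**Corollary 1.** *For the process constructed in Theorem 4, every internally stable network with noise entering at $m$ nodes has at least $2mq$ edges. The complete bipartite model (1) attains this number.*

*Proof.* Each row of $I-M$ outside $S$ annihilates $V$. Any $m$ rows of $V$ are independent, so such a row has at least $m$ nonzero off-diagonal entries. These rows contribute at least $mq$ edges.

Let $L$ consist of the rows of $I-M$ in $S$. Then
$$V(LV)^{-1}L=(I-M)^{-1}P_S(I-M)$$
is stable. Evaluating (4) at the points $\lambda_k$ shows that $\det L_{[T]}\not\equiv0$ for every $m$-set $T$. Each row of $L$ therefore has at most $m-1$ zero entries, and hence at least $q$ nonzero off-diagonal entries. This gives another $mq$ edges. ∎

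## VI. Examples

### A. Example 1: two nodes

The counterexample of [1, Section V-A] has $F(z)=(26z-27)/(4z-14)$, and thus
$$V(\lambda)=\begin{bmatrix}4-14\lambda\\26-27\lambda\end{bmatrix}.$$
This has the form (14), with the points $2/7$ and $26/27$. It is the case $m=q=1$ of Theorem 4.

### B. Example 2: four nodes

In [1, Section VI], the network reduction is illustrated by a model with four nodes, rank two and five edges. With $\lambda$ the backward shift, consider instead
$$\begin{aligned}
\zeta_1&=(1-5\lambda)(1-6\lambda)(1-7\lambda)(w_1+w_2),\\
\zeta_2&=(1-3\lambda)(1-4\lambda)(1-7\lambda)(w_1+2w_2),\\
\zeta_3&=(1-2\lambda)(1-4\lambda)(1-6\lambda)(w_1+3w_2),\\
\zeta_4&=(1-2\lambda)(1-3\lambda)(1-5\lambda)(w_1+4w_2).
\end{aligned}$$
Each pair of rows vanishes at exactly one of the points $z=2,\dots,7$. Every partition therefore needs all four links. By Corollary 1, every internally stable network with noise at two nodes needs eight edges.

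The process has degree six. By Theorem 4, every four-node process of rank two and degree at most five has a model with at most three links.

### C. Example 3: one exchange

Take the process in Proposition 1 with $K=mq$. Its degree is at most $2mq$, and the base $S$ needs all $mq$ links.

Now use the base $S-i_0+j_0$, for any $(i_0,j_0)\in S\times S^c$. Take the links $(i,i_0)$ for $i\in S\setminus\{i_0\}$ and the links $(j_0,j)$ for $j\in S^c\setminus\{j_0\}$. They reach every set $S-i+j$. Exchanging one input with one output thus reduces the number of links from $mq$ to at most $p-2$.

## VII. Conclusion

When any full-rank partition is allowed, a low rank process of degree $n$ has an internally stable feedback model with $O(\ln(2+n/p))$ links per node on average. Combined with the bounds $n$ and $mq$, this is optimal up to an absolute factor. Moving-average examples also give the exact asymptotics for $m/p\to0$ and $n/p\to\infty$, and the exact degree at which no link can be spared.

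Two questions remain open. If $m/p$ stays away from $0$ and $1$, and $1\ll\ln(n/p)\ll p$, our bounds place the coefficient of $\ln(n/p)$ between $\max\{m,q\}$ and $(\sqrt m+\sqrt q)^2$. We have not closed this gap, which is at most a factor of four. Also, Theorem 2 does not control the gain or the degree of $H$, and we do not know how many links are needed when these are constrained.

## Appendix

### A. Proof of sufficiency in Lemma 1

Treat the entries $h_e$ of $H$, for $e\in E$, as indeterminates, and set the other entries to zero. Expansion by rows gives
$$\det(V_S-HV_{S^c})=\sum_\mu\pm v_{T(\mu)}\prod_{e\in\mu}h_e .$$
The sum is over all matchings $\mu\subset E$, and $T(\mu)$ is obtained from $S$ by exchanging the ends of each pair in $\mu$. This polynomial is affine in each $h_e$. By hypothesis, its coefficients have no common zero in $\mathbb D$. We eliminate the variables one at a time while preserving this property.

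Write the current polynomial as $P_0+h_eP_1$. Identify $P_0$ and $P_1$ with their coefficient vectors in the remaining variables. We seek real polynomials $\alpha,\beta$ such that the vector $\alpha P_0+\beta P_1$ has no zero in $\mathbb D$, while $\alpha$ has no zero at $0$ or on the unit circle.

Suppose first that $P_0$ and $P_1$ are independent over $\mathbb R(\lambda)$. Their values are then dependent at only finitely many points. At such a point of $\mathbb D$ they do not both vanish, so $P_0+\beta P_1$ vanishes there for at most one constant $\beta$. Take $\alpha=1$ and any other real $\beta$.

Otherwise, $P_0=fQ$ and $P_1=gQ$, where $f,g$ are coprime real polynomials and the polynomial vector $Q$ has no zero in $\mathbb D$. Choose $\alpha_0,\beta$ with $\alpha_0f+\beta g=1$, and put $\alpha=\alpha_0+\varepsilon$. Then
$$\alpha P_0+\beta P_1=(1+\varepsilon f)Q$$
has no zero in $\mathbb D$ for small real $\varepsilon$. A real polynomial takes only finitely many real values on the unit circle. Hence $\varepsilon$ can also be chosen to meet the requirement on $\alpha$.

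Set $h_e=\beta/\alpha$ and $\alpha_e=\alpha$, and continue with $\alpha P_0+\beta P_1$. At the end, $H$ is proper and has no poles on the unit circle. Moreover,
$$\chi=\Big(\prod_e\alpha_e\Big)\det(V_S-HV_{S^c})$$
is a polynomial without zeros in $\mathbb D$. Finally,
$$G=\begin{bmatrix}V_S&0\\0&I\end{bmatrix}\Delta^{-1},\qquad \Delta=\begin{bmatrix}V_S&-H\\-V_{S^c}&I\end{bmatrix},$$
and $\det\Delta=\det(V_S-HV_{S^c})$. Every cofactor of $\Delta$ is affine in each $h_e$. Thus $\chi G$ is polynomial, and $G$ is stable. ∎

### B. Proof of Lemma 4

We count violations of Hall's condition, as in the argument of Erdős and Rényi [16], but only those that contain a node missed by the given matching.

We may assume that $\pi<1$ and $s\ge1$. We may also assume that $|I|=s$. Indeed, add dummy nodes to $I$, match them to free nodes of $J$, and give them random edges too. This cannot decrease the number of nodes missed by a maximum matching.

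Let $U$ be the set of nodes, on both sides, missed by the given matching. Then $|U|\le2\delta$. Let $g$ be the number of nodes of $I$ missed by a maximum matching of the random graph, and write $N(X)$ for the neighborhood of $X$.

A *circuit* is an inclusion-minimal set $X$, contained in one side, with $|N(X)|<|X|$. By minimality, $|N(X)|=|X|-1$ and the graph on $X\cup N(X)$ is connected. Call the circuit *small* if $|X|\le(s+1)/2$.

We claim that at least $g$ nodes of $U$ lie in small circuits. Suppose that $g\ge1$. The deficiency form of Hall's theorem gives $X\subset I$ with $|N(X)|=|X|-g$. The set $Y=J\setminus N(X)$ satisfies $|N(Y)|\le|Y|-g$, and $|X|+|Y|=s+g$. The smaller of these two sets, say $Z$, therefore satisfies
$$|N(Z)|\le|Z|-g\le(s-g)/2 .$$

The given matching covers $Z\setminus U$. Extend this set to a maximal subset $Z'\subset Z$ that some matching covers. Then $|Z'|\le|N(Z)|$, so $Z\setminus Z'$ contains at least $g$ nodes, all in $U$. For each such node $v$, Hall's theorem gives a circuit in $Z'\cup\{v\}$. It contains $v$ and has at most $(s-g)/2+1\le(s+1)/2$ elements. This proves the claim.

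Now fix $v\in U$, and suppose that it lies in a circuit of size $k$. Then the graph contains a tree through $v$ with $k$ nodes on the side of $v$ and $k-1$ on the other side. Moreover, all $k(s-k+1)$ pairs from these $k$ nodes to the rest of the other side are absent. For a fixed tree, these two events are independent.

Give each pair the weight equal to its probability of being present. The weights at any node sum to at most $1+\pi s$. There are at most $4^{2k-2}$ rooted plane trees with $2k-2$ edges. Summing over their embeddings with root $v$, from the leaves inward, bounds the probability in question by
$$\big(4(1+\pi s)\big)^{2k-2}(1-\pi)^{k(s-k+1)}. \tag{19}$$

Write $(1-\pi)^s=e^{-D}$, so that $\pi s\le D$. For $1\le k\le(s+1)/2$ we have
$$k(s-k+1)=s+(k-1)(s-k)\ge s+(k-1)s/3 .$$
Hence (19) is at most
$$e^{-D}\left(16(1+D)^2e^{-D/3}\right)^{k-1}.$$

If $D\ge36$, the expression in parentheses is below $1/2$. Summing over $k$ and $v$ gives $\mathbb Eg\le4\delta e^{-D}$. If $D<36$, then $g\le\delta\le e^{36}\delta e^{-D}$. The lemma follows with $c_0=e^{36}$, a value we have not tried to optimize. ∎

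### C. Proof of Theorem 1

Put $d=\ln(n/p)$.

(i) Proposition 1 gives $\kappa\le\min\{n,mq\}$. This proves the upper bound when $n\le p$. For $n>p$, combine it with Theorem 2.

For the lower bound, the duality in Section IV allows us to assume that $m\le q$, so that $q\ge p/2$. If $d<30$ or $m<8$, the minimum in (i) is at most an absolute constant times $\min\{n,q\}$, and Theorem 3(a) applies.

Otherwise $4\ln d/d\le1/2$ and $\varphi_d(m)\ge4$. Then (16) and (7) give
$$\kappa\ge\tfrac12q\varphi_d(m)-m\ge\tfrac14q\varphi_d(m)\ge\tfrac18\min\{mq,qd\}.$$
Since $qd\ge\frac14p\ln(2+n/p)$, this proves (i).

(ii) The asserted main term is $q\varphi_d(m)$. Since $d\to\infty$, $m=o(q)$ and eventually $\varphi_d(m)\ge1-e^{-1}$, the lower bound follows from (16).

For the upper bound, fix $\tau\ge1$. Whenever $d\ge\tau m$,
$$\kappa\le mq\le\frac{q\varphi_d(m)}{1-e^{-\tau}}.$$
Whenever $d<\tau m$, (7) gives $\varphi_d(m)\ge d/(2\tau)$. In this range both $m\varphi_d(q)\le md$ and $p$ are $o(q\varphi_d(m))$. Thus (8) gives $\kappa\le(1+o(1))q\varphi_d(m)$. Letting $\tau\to\infty$ proves the asymptotic formula. The special case $d=o(m)$ follows from (7).

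(iii) This is Theorem 4. ∎
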